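# Emergent Control Incentives: A Complete Graphical Criterion for Systems of Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental control incentive can disappear from a causal influence diagram when one agent is redescribed as an actor and a critic. We define an incentive for the system as a whole, and give a sound and complete graphical criterion for it that runs in polynomial time. The setting has any number of learners with finite domains. Each has its own utility function, which may depend on its inputs and output. The learners are trained to a logit equilibrium and then act greedily.

Suppose that the system chooses among $n$ options whose effects on a variable $W$ are unknown to its designer. If the criterion holds, some choice of the utilities and the remaining mechanisms makes the system select a nearly best option with high probability, for all such effects and in every equilibrium. If it fails, and $n$ exceeds a bound that depends only on the graph, then every such choice has effects and an equilibrium under which the system can select a worst option. For one learner, the criterion is the known criterion for instrumental control. Unlike that criterion, it is unchanged by splitting a learner into an actor and a critic.

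## 1 Introduction

Before deploying an AI system, we would like to know whether it will steer something that it ought to leave alone, such as the opinions of its users. For a single decision, Carey et al. [1] answer this with the *instrumental control incentive* (ICI). A graph admits an ICI on $W$ exactly when $W$ lies on a directed path from the decision to a utility node.

They also point out a difficulty, which they credit to Christiano. A Q-learner may be described as one agent that maximises reward, and it then has an ICI on the next state. It may instead be described as an actor that maximises a learned Q-function, and the ICI is then gone. Treating the Q-function as a second agent does not restore it. Kenton et al. [2] discuss the same problem, and call for a multi-agent incentive concept that captures the influence exerted jointly by actor and critic.

The difficulty is not confined to that example, since AI systems are often assembled from separately trained parts. We therefore want a concept that:

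- refers to the behaviour of the whole system, with no part singled out as the agent, and
- separates systems that can optimise a variable from systems that are merely in a feedback loop with it.

**Overview of contributions.** Section 2 describes the setting: learners with separate utilities, each allowed to depend on that learner's inputs and output, which are trained to a logit equilibrium and deployed greedily. No recall assumption is made. Learners may observe each other's actions, and may depend on each other's rules cyclically.

Section 3 defines the *emergent control incentive* and gives its criterion (Theorem 1). Some learner must be upstream of $W$, and information about $W$ must be able to reach it along a chain of learners. In addition, the last learner of the chain must have an *instrument*, a recorded variable associated with the causes of $W$, and that instrument must be hidden from at least one member of the chain. The theorem is a dichotomy. On a scale from 0 to 1, the worst-case regret can either be made arbitrarily small for every number of options, or equals 1 for every design with sufficiently many options.

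Section 4 shows that the criterion extends the ICI criterion and is invariant under the actor–critic split. Related work is in Section 5, limitations are in Section 6, and the main proofs are in the appendix.

**Running examples.** In both examples, $S$ is a user profile, $D$ observes $S$ and chooses content, $W$ is the user's resulting opinion, and $R$ is clicks. The edges among these are $S\to D\to W\to R$ and $S\to R$.

**Example 1 (Actor and critic).** A critic $C$ observes $S$ and $D$, and is scored on predicting $R$. The actor $D$ is scored using the critic's output.

**Example 2 (Retraining).** A predictor $L$ observes $S$, and is scored on predicting $R$. The deployed model $D$ is scored on agreeing with $L$.

In neither example does $W$ lie on a directed path from a learner to its own utility. In both, the trained behaviour of $D$ can depend on how users respond. We will see that only the first admits an emergent control incentive.

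## 2 Setup

### 2.1 Training diagrams

We write $\mathbf{Pa}^V$ for the parents of $V$, and $\mathbf{Fa}^V=\mathbf{Pa}^V\cup\{V\}$. A node counts as its own ancestor and descendant.

A walk is *active* given $\mathbf S$ if its colliders are in $\mathbf S$, while its endpoints and non-colliders are not. Walks may repeat nodes and may have length zero. Nodes joined by an active walk are *d-connected* given $\mathbf S$. This agrees with the usual definition by paths [3].

**Definition 1 (Training diagram).** A *training diagram* $\mathcal G$ is a finite directed acyclic graph with chance nodes, decision nodes called *learners*, and one childless utility node $U^L$ for each learner $L$. The parents of $U^L$ form the *record* $\mathbf T^L$, and we require $\mathbf{Fa}^L\subseteq\mathbf T^L$. The *feedback* of $L$ is $\mathbf F^L=\mathbf T^L\setminus\mathbf{Fa}^L$. A learner *observes* its parents.

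Any multi-agent influence diagram becomes a training diagram if we give each decision one utility node holding its owner's total utility, and add the required edges into that node. Our soundness result therefore applies to all such diagrams. Completeness is claimed only for training diagrams.

Fix a chance node $W$ with parents $\mathbf X$. Let $\mathcal G^\circ$ be $\mathcal G$ with the edges into $W$ removed.

### 2.2 Designs and equilibria

A design fixes everything except how $W$ responds to its causes.

**Definition 2 (Design and environment).** A *design with $n$ options* consists of:

- a finite domain for each chance node and learner;
- a structural function and an independent finite exogenous variable for each chance node other than $W$;
- a real utility function $u^L$ of $\mathbf T^L$ for each learner;
- an *option map* $\xi:\mathrm{dom}(\mathbf X)\to[n]$;
- a sign $y:\mathrm{dom}(W)\to\{-1,1\}$, and a distribution $\nu$ on $\mathrm{dom}(W)$ under which $y$ has mean zero.

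An *environment* is a vector $\theta\in\Theta=[-\tfrac12,\tfrac12]^n$. It gives $W$ the kernel
$$P(W=w\mid\mathbf X=\mathbf x)=\nu(w)\bigl(1+\theta_{\xi(\mathbf x)}\,y(w)\bigr).$$

Thus option $x$ puts $W$ in the target set $\{y=1\}$ with probability $(1+\theta_x)/2$. We also write $\xi$ and $y$ for the random variables $\xi(\mathbf X)$ and $y(W)$.

A *profile* $\pi$ gives each learner a rule $\pi^L(d\mid c)$ for choosing an action $d$ in each *context* $c\in\mathrm{dom}(\mathbf{Pa}^L)$. A context is *possible* if it has positive probability when all rules are strictly positive. This does not depend on those rules or on $\theta$, and we ignore impossible contexts. The action values are
$$q^L(c,d)=\mathbb E_{\theta,\pi}\bigl[u^L\mid \mathbf{Fa}^L=(c,d)\bigr].$$

**Definition 3 (Equilibrium; [4]).** A profile is a (logit) *equilibrium* if $\pi^L(d\mid c)\propto\exp q^L(c,d)$ for every learner and context.

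These are the rest points of training with Boltzmann exploration. They exist by Brouwer's theorem, and need not be unique. Other temperatures are covered by rescaling the utilities.

After training, the system is deployed greedily. A *setting* $e$ is a value of the exogenous variables that has positive probability. A *greedy run at $e$* is an assignment to the ancestors of $\mathbf X$ in which each chance node follows its structural function, and each learner takes some action that maximises $q^L(c,\cdot)$.

## 3 Emergent control incentives

A system that pursues $W$ should find a good option whichever option happens to be good. As with the incentives of [1], we require this of all solutions.

**Definition 4 (Emergent control incentive).** The *regret* of a design at a setting $e$ is the supremum of
$$\max_{x}\theta_x-\theta_\xi$$
over all environments $\theta$, all equilibria in $\theta$, and all greedy runs at $e$. It lies in $[0,1]$.

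The diagram $\mathcal G$ *admits an emergent control incentive* on $W$ if, for every $n\ge2$ and $\varepsilon>0$, some design with $n$ options has regret at most $\varepsilon$ on a set of settings of probability at least $1-\varepsilon$.

The criterion uses two graphical notions. The first is a form of the strategic relevance of Koller and Milch [5].

**Definition 5 (Reading; chain).** Let $\hat V$ denote a new parent attached to $V$. A learner $L$ *reads $W$* if $\hat W$ is d-connected to $\mathbf F^L$ given $\mathbf{Fa}^L$ in $\mathcal G$. It *reads a learner $L'$* if $\hat L'$ is d-connected to $\mathbf F^L$ given $\mathbf{Fa}^L$ in $\mathcal G^\circ$.

A *chain* is a sequence of learners $L_0,\dots,L_r$ in which $L_0$ is an ancestor of $W$ and each $L_{j-1}$ reads $L_j$. We allow $r=0$ and repeated learners. The *shared observations* of the chain are $\mathbf K=\bigcap_{j}\mathbf{Pa}^{L_j}$.

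**Definition 6 (Instrument).** A node $Z\in\mathbf T^L$ is an *instrument* of $L$ if some parent of $W$ is d-connected to $Z$ given $\mathbf T^L\setminus\{Z\}$ in $\mathcal G^\circ$.

In particular, a recorded parent of $W$ is an instrument. No exclusion restriction is imposed.

**Theorem 1 (Emergent control incentive criterion).** *A training diagram admits an emergent control incentive on $W$ if and only if it has a chain whose last learner reads $W$ and has an instrument outside the shared observations of the chain. More precisely:*

*(a) If such a chain exists, then for every $n\ge2$ and $\varepsilon>0$, some design with $n$ options has regret at most $\varepsilon$ on a set of settings of probability at least $1-\varepsilon$.*

*(b) Suppose that no such chain exists. Let $k$ learners be ancestors of $W$, each with at most $p$ parents. If $n>4(2^p+1)^k$, then every design with $n$ options has regret $1$ at every setting.*

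The bound in (b) does not depend on the domain sizes. The criterion can be checked in polynomial time. Reading and instruments are d-separation queries. For each instrument $Z$ of each learner $L$ that reads $W$, one then searches the reading relation for a chain to $L$ that visits a learner not observing $Z$.

The idea behind soundness is as follows. A learner without an instrument can learn how $W$ behaves on average, but cannot attribute that behaviour to options. An instrument that the whole chain observes does not help, because training along that chain separates into one problem for each of its values. So in any one context, an upstream learner depends on the environment through at most $2^p$ averages. Other learners might try to signal the best option by altering those averages, and the contexts reached in deployment also vary with the environment. A Borsuk–Ulam argument shows that neither effect suffices.

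For completeness, we give each learner a prescribed rule and add small utility terms that pass conditional probabilities back along the chain. The main step is to show that these messages arrive intact in every equilibrium, although learners can observe and react to each other's messages.

**Application to the examples.** In Example 1, $D$ reads $C$, and $C$ reads $W$. The action $D$ is an instrument of $C$, and the only shared observation is $S$. So the criterion holds.

In Example 2, only $L$ reads $W$. Its only instrument is $S$, which both learners observe. So the criterion fails, whatever losses the two learners are given.

Two small changes to Example 2 each reverse this verdict. One is to log the chosen content for use in the predictor's loss, which adds the edge $D\to U^L$. The other is to withhold the profile from the predictor's input while keeping it in the record, so that $S$ is no longer shared. Removing an observation can therefore create an emergent control incentive.

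In Theorem 1(b), the bad environment may depend on the setting. If the number of contexts is limited, we also obtain a bound in expectation, which applies during training too.

**Proposition 1.** *Suppose that the criterion fails, and that a design gives the learners upstream of $W$ a total of $N_0$ contexts. If $n\ge(2^{p+1}+1)N_0+2$, then some environment has an equilibrium with $\mathbb E[\theta_\xi]\le\max_x\theta_x-\frac12$. The same conclusion holds for greedy deployment with ties broken in a fixed order.*

## 4 Agent boundaries

We first check that the criterion agrees with the existing one.

**Proposition 2 (One learner).** *A training diagram with a single learner $D$ admits an emergent control incentive on $W$ if and only if it has a directed path from $D$ through $W$ to $U^D$.*

*Proof.* If the criterion holds, then $D$ is an ancestor of $W$ and reads $W$. The latter makes $W$ an ancestor of $U^D$, by fact (P3) in the appendix.

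Conversely, suppose that the path exists. Its part after $W$ avoids $\mathbf{Fa}^D$, so $D$ reads $W$. Its part before $W$ d-connects $D$ to a parent of $W$ given $\mathbf{Pa}^D$. By Lemma 1 in the appendix, $D$ has an instrument outside $\mathbf{Pa}^D$. ∎

To *split* a learner $D$, add a critic $C$ with parents $\mathbf{Fa}^D$. Give $C$ the former feedback of $D$, and let the new feedback of $D$ be $\{C\}$. This is the transformation that hides the ICI of a Q-learner.

**Proposition 3 (Invariance).** *Splitting a learner of a training diagram does not change whether it admits an emergent control incentive on $W$.*

*Proof.* The children of $C$ are utility nodes, and $C$ appears only in the records of $C$ and $D$. So every other learner reads the same nodes and has the same instruments as before.

All parents of $C$ lie in $\mathbf{Fa}^D$. Hence $D$ now reads only $C$, while $C$ reads what $D$ formerly read and has the former instruments of $D$. No chain starts at $C$.

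Chains that end in a reader of $W$ therefore correspond under the replacement of each $D$ by $D,C$. Their shared observations agree, since $\mathbf{Pa}^D\subseteq\mathbf{Pa}^C$. ∎

## 5 Related work

**Incentives and agent boundaries.** The ICI and its criterion are due to Everitt et al. [6] and Carey et al. [1]. Kenton et al. [2] characterise agents by their adaptation to changes in mechanisms, an idea on which Definition 4 builds. Example 2 shows that adaptation is weaker than the ability to optimise.

The closest result is that of Jørgensen, Weichwald and Hammond [7]. They develop a causal account of collective agency, and use it to view the one-step actor–critic model as a single agent. Theorem 1 addresses the corresponding graphical question, for all training diagrams and all choices of utilities. To our knowledge, no criterion was known for this question.

**Causal games.** Strategic relevance [5] and mechanised graphs [8] describe which mechanisms a decision rule can depend on. In both running examples, such dependencies lead from the mechanism of $W$ to the rule of $D$. The instrument condition is what separates them.

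**Performative prediction and hidden incentives.** Perdomo et al. [9] distinguish the fixed points of retraining from performatively optimal models. Mendler-Dünner et al. [10] identify the effects of predictions by recording them, under conditions such as randomisation. Krueger et al. [11] show experimentally that the training procedure affects whether an incentive is pursued. Our criterion gives a graphical counterpart of these distinctions for equilibrium behaviour.

**Proof techniques.** Lemma 5 is an analogue, for greedy choices, of Ullrich's Borsuk–Ulam theorem for adaptive continuous measurements [12]. Coloured covers are used for that problem in [13], and embeddings are combined with the Borsuk–Ulam theorem in [14]. Lemma 4 adapts the standard homotopy proof of that theorem [15]. Giving each node a tuple of values from several copies of a graph follows van Merwijk et al. [16]. The main new ingredients are the dimension bound (Lemma 3), the relay construction (Lemma 6), and the criterion at which they meet.

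## 6 Discussion and conclusion

We have characterised the training diagrams whose learners can jointly optimise a variable, when trained to a logit equilibrium and deployed greedily. The verdict is the same whether a Q-learner is drawn as one learner or two.

The result has several limitations. When the criterion holds, it only shows that some design pursues $W$, and our construction uses large domains and small differences in utility. When it fails, it rules out reliable optimisation over many options, in the worst case over environments, equilibria and ties. The system may still affect $W$, and may do so harmfully in particular environments.

The model also has limits. It has no parameter sharing between learners or contexts, and it says nothing about training processes that fail to converge or that select among equilibria. Finally, we leave open the exact criterion when a learner's utility is forbidden to depend on its own inputs.

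## A Proofs

### A.1 Preliminaries

We use Sard's theorem and transversality [18], together with the following facts.

**(P1)** d-separation implies conditional independence. In particular, if $\hat V$ is d-separated from $\mathbf F$ given $\mathbf S$, then changing the kernel of $V$ leaves $P(\mathbf F\mid\mathbf S=s)$ unchanged, provided that $s$ keeps positive probability [3]. In any case, this conditional distribution involves only kernel entries that agree with $s$.

**(P2)** Every directed acyclic graph carries a Bayesian network with binary variables in which all d-connected sets are conditionally dependent [17].

**(P3)** If $L$ reads $V$, then $V$ is an ancestor of $U^L$. To see this, follow the active walk from $\hat V$ to its first collider, or to its end if it has none.

**(P4)** A smooth manifold of dimension at most $M$ embeds in $\mathbb R^{2M+1}$ [18]. Every open cover of it has an open refinement made of $M+1$ families, each consisting of pairwise disjoint sets [19].

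**Lemma 1.** *Let $\mathbf K\subseteq\mathbf T^L$. Then $L$ has an instrument outside $\mathbf K$ if and only if $\mathbf X\setminus\mathbf K$ is d-connected to $\mathbf T^L\setminus\mathbf K$ given $\mathbf K$ in $\mathcal G^\circ$.*

*Proof.* In either direction, stop the given walk at its first node $Z$ in $\mathbf T^L\setminus\mathbf K$. Every earlier node is either a collider in $\mathbf K$, or lies outside $\mathbf T^L$ and is not a collider. The stopped walk is thus active both given $\mathbf K$ and given $\mathbf T^L\setminus\{Z\}$. ∎

**Lemma 2.** *Let $Z$ be d-connected to $\mathbf F$ given $\mathbf S$, where $\mathbf F\cap\mathbf S=\emptyset$. There is a Bayesian network on the graph, with values $\pm1$ and strictly positive kernels, and a function $\varphi$ of $(\mathbf S,\mathbf F)$, such that*
$$\mathbb E[\varphi\mid\mathbf S=s]=0,\qquad\mathbb E[\varphi Z\mid\mathbf S=s]=1\qquad\text{for every }s.$$
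*If $Z$ has no parents, it can be taken uniform.*

*Proof.* It suffices to make $\mathbb E[Z\mid s,\mathbf F]$ non-constant for every $s$. We then obtain $\varphi$ by centring this function given $s$ and dividing by its conditional variance.

If $Z\in\mathbf F$, any strictly positive network will do. Otherwise, independence of $Z$ and $\mathbf F$ given $s$ is expressed by polynomial equations in the kernel entries. By (P2), these do not hold identically for some $s$. By relabelling values, the same is true of every $s$. Generic kernels therefore violate independence for all $s$ at once.

If $Z$ has no parents, changing its distribution does not change $P(\mathbf F\mid Z,\mathbf S)$, so it preserves the dependence. ∎

### A.2 Soundness (the *only if* direction)

Assume throughout this section that the criterion fails, and put $M=2^p$.

Choose a reference action for each learner. Represent a strictly positive profile by its vector $\lambda\in\mathbb R^N$ of log-odds against these actions, over all contexts. Let $\Phi(\theta,\lambda)$ list the corresponding differences of action values. The map $\Phi$ is continuous and bounded, and the equilibria are the solutions of $\lambda=\Phi(\theta,\lambda)$. At an equilibrium, the greedy actions are those with the largest log-odds.

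For $b\in\mathbb R^N$, call $\lambda$ a *$b$-equilibrium* in $\theta$ if $\lambda=\Phi(\theta,\lambda)+b$.

**Lemma 3 (Dimension bound).** *For almost every $b$, the following holds for every learner $D$ that is an ancestor of $W$, and every context $c$ of $D$. There is a continuous map $\psi$ from the pairs $(\theta,\lambda)$, with $\lambda$ a $b$-equilibrium in $\theta$, into a smooth manifold of dimension at most $M$. The log-odds of $D$ at $c$ are a continuous function on this manifold, evaluated at $\psi(\theta,\lambda)$.*

*Proof.* Let $\mathcal I$ be the set of pairs $(L,c')$ for which some chain from $D$ to $L$ has shared observations $\mathbf K$ with $c'_{\mathbf K}=c_{\mathbf K}$. It contains $(D,c)$. Fix one such chain for each pair. For $\mathbf K\subseteq\mathbf{Pa}^D$, define
$$m_{\mathbf K}=\mathbb E[\theta_\xi\mid\mathbf K=c_{\mathbf K}].$$
These form a vector $m$ of at most $M$ continuous functions of $(\theta,\lambda)$. Note that $\mathbf X\cup\mathbf K$ contains no descendant of $W$, so its distribution under a given profile does not depend on $\theta$.

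Fix a strictly positive profile, and let $(L,c')\in\mathcal I$ have shared observations $\mathbf K$. We claim that $q^L(c',\cdot)$ is unchanged when $\theta$ is replaced by the constant environment $m_{\mathbf K}\mathbf 1$.

If $L$ does not read $W$, this is (P1). If it does, then all its instruments lie in $\mathbf K$, because the criterion fails. By Lemma 1, $\mathbf X\setminus\mathbf K$ is d-separated from $\mathbf T^L\setminus\mathbf K$ given $\mathbf K$ in $\mathcal G^\circ$. It is also d-separated from $W$, since an active walk from $W$ in $\mathcal G^\circ$ would lead to a descendant of $W$ in $\mathbf X\cup\mathbf K$.

The distribution $P_0$ in the zero environment factorises over $\mathcal G^\circ$, and $P_\theta=P_0\cdot(1+y\theta_\xi)$. So for every value $t$ of $\mathbf T^L$ that agrees with $c$ on $\mathbf K$,
$$P_\theta(t)=\mathbb E_0\bigl[1_t\,(1+y\theta_\xi)\bigr]=\mathbb E_0\bigl[1_t\,(1+y\,m_{\mathbf K})\bigr]=P_{m_{\mathbf K}\mathbf 1}(t).$$
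This proves the claim.

A constant environment gives a model on $\mathcal G^\circ$. By (P1), $q^L(c',d)$ then involves only the rules of learners $L'$ that $L$ reads, and only at contexts $c''$ that agree with $(c',d)$. Extending the chain by $L'$ shows that $(L',c'')\in\mathcal I$. Hence the coordinates of $\Phi$ that belong to $\mathcal I$ satisfy
$$\Phi_{\mathcal I}(\theta,\lambda)=Q(\lambda_{\mathcal I},m).$$
Here $Q$ is computed in the constant environments, with all rules outside $\mathcal I$ made uniform. It is smooth when the entries of $m$ lie in $(-1,1)$.

By Sard's theorem, for almost every $b$, the vector $b_{\mathcal I}$ is a regular value of
$$(\lambda_{\mathcal I},m)\longmapsto\lambda_{\mathcal I}-Q(\lambda_{\mathcal I},m).$$
Its preimage is then a manifold of dimension at most $M$, and $\psi=(\lambda_{\mathcal I},m)$ maps every $b$-equilibrium into it. There are only finitely many pairs $(D,c)$, so almost every $b$ works for all of them. ∎

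We now pair up environments. Let $n\ge3$, and let $\mathbb S$ be the $(n-2)$-sphere of unit vectors in $\mathbb R^n$ whose entries sum to zero. For $v\in\mathbb S$, put
$$\theta(v)_x=\frac{\max(v_x,0)}{\max_{x'}v_{x'}}-\frac12 .$$
This is continuous in $v$. For every option $x$,
$$\max\theta(v)=\max\theta(-v)=\tfrac12,\qquad\min\{\theta(v)_x,\theta(-v)_x\}=-\tfrac12.\tag{1}$$

Fix $b$ as in Lemma 3. Let $\Sigma$ be the set of triples $\sigma=(v,\lambda,\lambda')$ in which $\lambda$ and $\lambda'$ are $b$-equilibria in $\theta(v)$ and $\theta(-v)$ respectively. It carries the involution $\bar\sigma=(-v,\lambda',\lambda)$.

The *genus* $\gamma(A)$ of an invariant set $A\subseteq\Sigma$ is the least $j$ for which there is a continuous $g:A\to\mathbb R^j\setminus\{0\}$ that is *odd*, meaning $g(\bar\sigma)=-g(\sigma)$. We put $\gamma(\emptyset)=0$. The genus has three standard properties:

- It is monotone under inclusion.
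- A disjoint union of relatively open invariant sets has the largest of their genera.
- It is subadditive over finite covers by relatively open invariant sets. To see this, normalise each map, multiply it by the distance to the complement of its domain (capped at 1), extend by zero, and concatenate.

**Lemma 4.** $\gamma(\Sigma)\ge n-1$.

*Proof.* Let $g:\Sigma\to\mathbb R^{n-2}$ be continuous and odd. We show that it has a zero. Since $\Sigma$ is closed, we may extend $g$ to $\mathbb S\times\mathbb R^N\times\mathbb R^N$ and make the extension odd.

Let $g_0$ be a linear surjection from the span of $\mathbb S$ onto $\mathbb R^{n-2}$. For $t\in[0,1]$, define
$$H_t(\sigma)=\Bigl(t\,g(\sigma)+(1-t)g_0(v),\ \ \lambda-t[\Phi(\theta(v),\lambda)+b],\ \ \lambda'-t[\Phi(\theta(-v),\lambda')+b]\Bigr).$$
Replacing $\sigma$ by $\bar\sigma$ negates the first component and swaps the other two. The involution is free, so $H_t$ defines a section of a vector bundle over the quotient manifold. The rank of the bundle equals the dimension of the manifold.

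Since $\Phi$ is bounded, all zeros of the homotopy lie in a compact set. The section $H_0$ has exactly one zero in the quotient, and that zero is transverse. If $H_1$ had no zero, the zeros of a smooth transverse approximation of the homotopy would form a compact one-dimensional manifold with exactly one boundary point. This is impossible. So $H_1$ has a zero, which is a zero of $g$ in $\Sigma$. ∎

For $\delta>0$, call an action *$\delta$-greedy* if its log-odds exceed the largest log-odds in that context minus $\delta$.

**Lemma 5.** *Let $A\subseteq\Sigma$ be invariant, and let $(D,c)$ be as in Lemma 3. Let $A_d$ be the set of points of $A$ at which $d$ is $\delta$-greedy for $(D,c)$ in both profiles. Then some action $d$ satisfies*
$$\gamma(A_d)\ge\frac{\gamma(A)}{M+1}-2.$$

*Proof.* Write $\psi(\sigma)=\psi(\theta(v),\lambda)$. The manifold of Lemma 3 is covered by the open sets on which each action is $\delta$-greedy. By (P4), refine this cover into $M+1$ families of disjoint open sets, and take an embedding $\iota$ of the manifold in $\mathbb R^{2M+1}$.

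The open set $\{\sigma\in A:\psi(\sigma)\ne\psi(\bar\sigma)\}$ has genus at most $2M+1$, because of the odd map $\iota\psi(\sigma)-\iota\psi(\bar\sigma)$.

Every other point of $A$ lies in $\{\sigma\in A:\psi(\sigma),\psi(\bar\sigma)\in O\}$ for some member $O$ of the refinement. Each such set is open and invariant, and is contained in some $A_d$. Within one family these sets are disjoint. Therefore
$$\gamma(A)\le2M+1+(M+1)\max_d\gamma(A_d).\qquad∎$$

*Proof of Theorem 1(b).* Fix a setting $e$. Start with $A=\Sigma$, and assign values to the ancestors of $\mathbf X$ in topological order. At a chance node, apply its structural function. At a learner, the earlier values determine a possible context. Assign the action $d$ given by Lemma 5, and replace $A$ by $A_d$.

After all $k$ learners, Lemma 4 gives
$$\gamma(A)\ge\frac{n-1}{(M+1)^k}-2\sum_{j=0}^{k-1}(M+1)^{-j}>\frac{n-1}{(M+1)^k}-4\ge0 .$$
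So $A$ is not empty. We have found one assignment that is $\delta$-greedy for $b$-equilibria of both $\theta(v)$ and $\theta(-v)$.

Now let $b\to0$ and $\delta\to0$. There are finitely many assignments, and the triples $(v,\lambda,\lambda')$ stay bounded. Along a subsequence, the assignment is constant and the triples converge. In the limit, the assignment is a greedy run at $e$ for equilibria of both $\theta(v)$ and $\theta(-v)$. By (1), its regret is $1$ in at least one of them. ∎

*Proof of Proposition 1.* If $N_0=0$, the distribution of $\xi$ is fixed, and we take $\theta$ to be $\frac12$ on a least likely option and $-\frac12$ elsewhere.

Otherwise, concatenate the odd maps $\iota\psi(\sigma)-\iota\psi(\bar\sigma)$ over all $N_0$ contexts. By Lemma 4, the result has a zero. Letting $b\to0$, we obtain equilibria of $\theta(v)$ and $\theta(-v)$ in which all learners upstream of $W$ have the same rules. So $\xi$ has the same distribution in both, whether the learners sample or act greedily. By (1), $\theta(v)_x+\theta(-v)_x\le0$ for every $x$. Hence $\mathbb E[\theta_\xi]\le0$ in one of the two environments. ∎

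### A.3 Relaying probabilities along a chain

A *block* is a Bayesian network on the non-utility nodes of $\mathcal G^\circ$, with finite domains and strictly positive kernels. Some domains may be singletons. In a product of independent blocks, each node has one coordinate per block. The product kernel $\kappa^L$ of a learner is called its *script*.

A *base model* is a product $P_0$ of blocks together with an option map $\xi$, such that one coordinate $y$ of $W$ is a uniform sign. We always include a block of independent uniform signs, so that every learner has at least two base actions. If the learners follow their scripts, the distribution in environment $\theta$ is $P_\theta=P_0\cdot(1+y\theta_\xi)$.

Fix a base model and a chain $D=L_0,\dots,L_r$. No learner reads itself, so $L_j\ne L_{j-1}$. A *route* is a tuple $\rho=(s_0,\dots,s_r,f)$ in which:

- $s_j=(c_j,d_j)$ is a base value of $\mathbf{Fa}^{L_j}$;
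- for $j\ge1$, $c_j$ agrees with $s_{j-1}$ on their common nodes;
- $f$ is a base value of $\mathbf F^{L_r}$.

Let $s_j^{+}$ be the restriction of $s_j$ to $\mathbf{Fa}^{L_j}\setminus\mathbf{Fa}^{L_{j-1}}$. The *weight* of the route is
$$w_\theta(\rho)=P_\theta(f\mid s_r)\prod_{j=1}^rP_\theta(s_j^{+}\mid s_{j-1}).$$

Given a set $\mathcal R$ of routes and a finite set $\Gamma$, a *score* is a function of the form
$$J_\theta(s,g)=\beta_0(s,g)+\sum_{\rho\in\mathcal R:\ s_0=s}\beta_\rho(g)\,w_\theta(\rho).$$
Here $s$ is a base value of $\mathbf{Fa}^D$, $g\in\Gamma$, and the coefficients do not depend on $\theta$. A base action of $D$ is *free* if it does not occur as $d_j$, with $j\ge1$ and $L_j=D$, in any route of $\mathcal R$.

**Lemma 6 (Relay).** *For any score, the base model can be extended by further blocks, one of which gives $D$ a uniform coordinate $g\in\Gamma$, so that the following holds. For each small $\eta>0$ there are utilities such that, in every environment and every equilibrium:*

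*(i) $q^L=\log\kappa^L+O(\eta)$ for every learner;*

*(ii) $q^D=\log\kappa^D+\eta^{r+1}\bigl(J_\theta(s,g)+O(\eta)\bigr)$ whenever the base action of $D$ is free.*

*The extended scripts and the implied constants do not depend on $\eta$, $\theta$ or the equilibrium.*

*Proof.* Write $\bar P$ and $\bar{\mathbb E}$ for the extended scripted model in environment $\theta$. Write $1_{s_j}$ for the indicator that $\mathbf{Fa}^{L_j}$ has base value $s_j$.

**Step 1: the blocks.** For each $\rho\in\mathcal R$ and $1\le j\le r$, we add a block with two functions of its coordinates. The function $\tau_{\rho,j}$ depends on $\mathbf{Fa}^{L_j}$, and $\varphi_{\rho,j-1}$ depends on $\mathbf T^{L_{j-1}}$. Dropping subscripts, put
$$\chi=1_{s_j}\tau-\bar{\mathbb E}[1_{s_j}\tau\mid\mathbf{Pa}^{L_j}].$$
We will arrange that
$$\bar{\mathbb E}[\varphi\mid\mathbf{Fa}^{L_{j-1}}]=0,\qquad\bar{\mathbb E}[\varphi\chi\mid\mathbf{Fa}^{L_{j-1}}]=P_\theta(s_j^{+}\mid s_{j-1}),\tag{2}$$
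the first everywhere, and the second wherever the base value is $s_{j-1}$.

Suppose first that $L_{j-1}$ does not observe $L_j$. Apply Lemma 2 with $Z=\hat L_j$ uniform, $\mathbf S=\mathbf{Fa}^{L_{j-1}}$ and $\mathbf F=\mathbf F^{L_{j-1}}$. Write the kernel of $L_j$ as $\kappa\cdot(1+Z\tau)$, where $\kappa$ is its average over $Z$. Then $\tau$ has mean zero under $\kappa$ in each context, so $\chi=1_{s_j}\tau$.

The block is this network with $Z$ marginalised out. For any function $H$ of the remaining nodes, $\mathbb E[HZ]=\bar{\mathbb E}[H\tau]$. Hence $\bar{\mathbb E}[\varphi\tau\mid\mathbf S]=1$, and (2) follows because the block is independent of the base model.

Suppose instead that $L_{j-1}$ observes $L_j$. A shortest active walk from $\hat L_j$ then continues to a parent $Z$ of $L_j$, which is d-connected to $\mathbf F^{L_{j-1}}$ given $\mathbf{Fa}^{L_{j-1}}$. Apply Lemma 2 to $Z$, and let $\tau$ be its coordinate in the resulting block. Now
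$$\chi=1_{c_j}\bigl(1_{d_j}-P_0(d_j\mid c_j)\bigr)\tau .$$
Given $s_{j-1}$, the bracket is a non-zero constant. Dividing $\varphi$ by it gives (2).

**Step 2: the utilities.** Let $\varphi_{\rho,r}$ be the indicator that $\mathbf F^{L_r}$ has base value $f$. Start with $u^L=\log\kappa^L$, and add:

- $\eta\,1_{s_j}\tau_{\rho,j}\varphi_{\rho,j}$ to $u^{L_j}$, for each $\rho$ and each $j\ge1$;
- $\eta\,1_{s_0}\beta_\rho(g)\varphi_{\rho,0}$ to $u^D$, for each $\rho$;
- $\eta^{r+1}\beta_0(s,g)$ to $u^D$.

Each utility is a function of the learner's record.

Fix any equilibrium, and let $h_{\rho,j}=\mathbb E[\varphi_{\rho,j}\mid\mathbf{Fa}^{L_j}]$ under it. Then $G^L=q^L-\log\kappa^L$ is the sum of the added terms, with each $\varphi$ replaced by the corresponding $h$. So $G^L=O(\eta)$, which is (i). The equilibrium distribution is $\bar P\,e^{\Lambda}$, where
$$\Lambda=\sum_L\Bigl(G^L-\log\bar{\mathbb E}\bigl[e^{G^L}\mid\mathbf{Pa}^L\bigr]\Bigr)=O(\eta).\tag{3}$$

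**Step 3: the messages.** Fix $\rho$, and let $w_j$ be its weight with the factors $P_\theta(s_l^+\mid s_{l-1})$ for $l\le j$ omitted. We prove by downward induction on $j$ that
$$h_{\rho,j}=\eta^{r-j}\bigl(w_j+O(\eta)\bigr)\quad\text{wherever the base value is }s_j.\tag{4}$$
For $j=r$, this follows from $\Lambda=O(\eta)$.

Assume (4) for some $j\ge1$. Let $B$ be the block for $(\rho,j)$, and put $t=\eta^{r-j+1}$. Call a function *$B$-free* if it does not depend on the coordinates of $B$. Let $\omega$ be the largest change in $\Lambda$ that can be caused by changing only those coordinates.

Then $\Lambda$ is within $\omega$ of a $B$-free function $\Lambda_0$. Under the distribution proportional to $\bar Pe^{\Lambda_0}$, the block $B$ has its scripted law and is independent of everything else. Under that distribution, $\varphi_{\rho,j-1}$ has conditional mean zero, by (2). Every other $\varphi$ is $B$-free, so its conditional mean is $B$-free. Passing back to $\bar Pe^\Lambda$ changes these conditional means by $O(\omega)$. Thus every $h$ is within $O(\omega)$ of a bounded $B$-free function.

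The only other factor in the added terms that involves $B$ is $\tau=\tau_{\rho,j}$. Using (4), we obtain
$$G^L=G_0^L+1_{\{L=L_j\}}\,t\,w_j\,1_{s_j}\tau+O(\eta\omega+\eta t),\tag{5}$$
where $G_0^L$ is $B$-free and $O(\eta)$.

Scripts are products over blocks, so $\bar{\mathbb E}[e^{G_0^L}\mid\mathbf{Pa}^L]$ is also $B$-free. Substituting (5) into (3) gives $\omega=O(t+\eta\omega)$. For small $\eta$, it follows that $\omega=O(t)$, and the error in (5) is $O(\eta t)$.

Now expand the logarithm in (3) to first order in $t$. Since $t^2\le\eta t$ and $e^{G^L_0}=1+O(\eta)$,
$$\Lambda=\Lambda_1+t\,w_j\chi+O(\eta t),$$
where $\Lambda_1$ is $B$-free and $O(\eta)$. With $\varphi=\varphi_{\rho,j-1}$, independence of $B$ gives $\bar{\mathbb E}[\varphi e^{\Lambda_1}\mid\mathbf{Fa}^{L_{j-1}}]=0$. Therefore
$$h_{\rho,j-1}=\frac{\bar{\mathbb E}[\varphi e^{\Lambda}\mid\mathbf{Fa}^{L_{j-1}}]}{\bar{\mathbb E}[e^{\Lambda}\mid\mathbf{Fa}^{L_{j-1}}]}=t\,w_j\,\bar{\mathbb E}[\varphi\chi\mid\mathbf{Fa}^{L_{j-1}}]+O(\eta t).$$
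By (2), this is (4) for $j-1$.

Finally, at a free action of $D$, the added terms with $j\ge1$ vanish. So (4) with $j=0$ gives (ii). ∎

### A.4 Completeness (the *if* direction)

*Proof of Theorem 1(a).* Let $D=L_0,\dots,L_r$ be a chain that satisfies the criterion, with shared observations $\mathbf K$. We choose a base model and a score, and then apply Lemma 6 with $\eta$ small.

**The control block.** Take a directed path $D=A_0\to\dots\to A_\ell$ that ends in $\mathbf X$, and choose $\delta\in(0,1)$ with $\ell\delta\le\varepsilon/4$. Give the nodes on this path a *control coordinate* in $[n]\cup\{\bot\}$, where $\bot$ stands for exploration.

The script of $D$ gives probability $2/(2n+1)$ to each option and $1/(2n+1)$ to $\bot$. Each later node copies its predecessor with probability $1-\delta$, and otherwise draws uniformly. If $A_\ell$ has control coordinate $x\in[n]$, we put $\xi=x$.

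At a chance node, let the exogenous variable decide whether to copy. All chance nodes on the path then copy on a set of settings of probability at least $1-\varepsilon$. By Lemma 6(i), for small $\eta$, the later learners on the path copy when greedy, and a greedy $D$ chooses an option $x$ rather than $\bot$. On these settings, every greedy run has $\xi=x$.

We will make all base actions of $D$ that name an option free. Since $\log\kappa^D$ does not depend on the pair $(x,g)$, Lemma 6(ii) shows that a greedy action maximises the score over $(x,g)$ up to $O(\eta)$, with its other coordinates held fixed. It remains to choose a score for which this implies $\theta_x\ge\max\theta-\varepsilon$.

**The routes.** Let $i$ be the least index such that $W$ is an ancestor of $U^{L_i}$. It exists by (P3). None of $L_0,\dots,L_i$ is a descendant of $W$. For $L_0$ this is acyclicity, and for the others it follows from (P3) and the minimality of $i$. Hence the factors $P_\theta(s_j^+\mid s_{j-1})$ with $j\le i$ are positive and independent of $\theta$. We can divide them out in a score.

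Put $\mathbf K_j=\mathbf{Fa}^D\cap\mathbf{Pa}^{L_1}\cap\dots\cap\mathbf{Pa}^{L_j}$. Let $s$ be a base value of $\mathbf{Fa}^D$, and let $a$ be a base assignment to all non-utility nodes. Define $s_j$ to take its values from $s$ on $\mathbf K_j$, and from $a$ elsewhere.

A node of $\mathbf{Pa}^{L_j}$ lies in $\mathbf K_j$ exactly when it lies in $\mathbf K_{j-1}$. So these values, followed by any $f$, form a route $\rho(s,a,f)$. It has $s_0=s$, and for $j\ge1$ its action $d_j$ comes from $a$.

**Case 1: $D\in\mathbf K_i$.** Cut the chain at $L_i$. The learners $L_1,\dots,L_i$ observe $D$, so $D$ does not recur and all its actions are free.

There is a directed path from $W$ to $\mathbf F^{L_i}$, and it avoids $\mathbf{Fa}^{L_i}$. Add a block in which $y$ is passed along this path, being flipped with probability $1/4$ at each step. Call the last copy $\tilde y$. Put $\xi=1$ when $A_\ell$ has control coordinate $\bot$.

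For each $s$ that names an option $x$, choose $a$ with all control coordinates equal to $x$, and use the routes $\rho(s,a,f)$ for all $f$. Summing their weights against $\tilde y$ and rescaling gives the score
$$J_\theta(s)=\frac{\mathbb E_\theta[\tilde y\mid s_i]}{\mathbb E_0[y\tilde y]}=\mathbb E_0[\theta_\xi\mid s_i],$$
with $\Gamma$ a singleton.

The control part of $s_i$ says that $D$, and possibly some later nodes on the path, have value $x$. So $P_0(\xi=x\mid s_i)\ge1-\ell\delta$, and $|J_\theta(s)-\theta_x|\le\varepsilon/4$. A greedy option thus has regret at most $\varepsilon/2+O(\eta)$.

**Case 2: $D\notin\mathbf K_i$.** Now $\mathbf K_r=\mathbf K$, and $s_i,\dots,s_r$ do not depend on the action of $D$ in $s$. Write $L=L_r$.

The base model will contain an *outcome block* carrying $y$, and $n$ independent copies of an *instrument block*. Both are specified below. Copy $x$ has a sign $z_x$ at a fixed parent $X$ of $W$. Give $X$ a further coordinate $\zeta\in[n]$, with
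$$P_0(\zeta=x\mid z)=\frac1n\Bigl(1+\frac{z_x-\bar z}{2}\Bigr)>0,$$
where a bar denotes an average over options. The copies together with $\zeta$ form a single block. Put $\xi=\zeta$ when $A_\ell$ has control coordinate $\bot$. Then
$$\mathbb E_0[\theta_\zeta\mid z]=\bar\theta+\frac1{2n}\sum_xz_x(\theta_x-\bar\theta).\tag{6}$$

Call an assignment *exploratory* if all its control coordinates are $\bot$. Use the routes $\rho(s,a,f)$ in which $s$ names an option, $a$ is exploratory, and $f$ is arbitrary. Actions of $D$ that name an option are then free.

For $s=(c,d)$, divide the weights of these routes by their factors with $j\le i$. The result is a vector $\mathbf w_\theta(c)$, indexed by $(a,f)$, which is continuous in $\theta$ and does not depend on $d$. Normalising it over $f$ recovers $P_\theta(\mathbf F^L\mid s')$ for every exploratory value $s'$ of $\mathbf{Fa}^L$ that agrees with $c$ on $\mathbf K$. Such values exist, because $\mathbf K\subseteq\mathbf{Pa}^D$ is disjoint from the control path.

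We now choose the blocks so that these conditional distributions determine $\arg\max\theta$.

*Case 2a: $W$ is d-connected to $\mathbf F^L$ given $\mathbf{Fa}^L$ in $\mathcal G^\circ$.* Take the outcome block from Lemma 2, with $Z=W$ uniform. Put
$$\alpha=\mathbb E_0[y\mid\mathbf T^L],\qquad\mu=\mathbb E_0[\theta_\xi\mid\mathbf T^L].$$
Then $\alpha$ depends only on outcome coordinates, and $\mu$ only on the other coordinates. By independence of the blocks,
$$P_\theta(s',f)=P_0(s',f)\,(1+\alpha\mu).$$

For each $s'$, varying the outcome coordinates of $f$ produces two different values $\alpha,\alpha'$ and leaves $\mu$ unchanged. The distribution $P_\theta(\cdot\mid s')$ therefore determines $(1+\alpha\mu)/(1+\alpha'\mu)$, and this ratio determines $\mu$. So $\mu$ is determined throughout the event $E$ that $\mathbf{Fa}^L$ is exploratory and $\mathbf K=c_{\mathbf K}$.

By the criterion and Lemma 1, some $X\in\mathbf X\setminus\mathbf K$ is d-connected to $\mathbf T^L\setminus\mathbf K$ given $\mathbf K$. Take the instrument block from Lemma 2 for this connection, and let $\varphi_x$ be the function belonging to copy $x$. By (6) and independence of the copies,
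$$\mathbb E_0[\varphi_x\mu\mid E]=\mathbb E_0[\varphi_x\theta_\xi\mid E]=P_0(A_\ell=\bot\mid E)\,\frac{\theta_x-\bar\theta}{2n}.$$
So $\theta-\bar\theta\mathbf 1$ is determined.

*Case 2b: otherwise.* Take a shortest active walk witnessing that $L$ reads $W$, and consider the last time that it uses an edge into $W$. If it moved towards $W$ at that step, the rest of the walk would put us in Case 2a. So it moves from $W$ to a parent $X\notin\mathbf{Fa}^L$, and $X$ is d-connected to $\mathbf F^L$ given $\mathbf{Fa}^L$ in $\mathcal G^\circ$. Take the instrument block and the functions $\varphi_x$ from Lemma 2 for this connection.

The walk has a collider, and its first collider is a descendant of $W$ in $\mathbf{Fa}^L$. For the outcome block, pass $y$ as in Case 1 along a directed path from $W$ that stops at its first node in $\mathbf{Fa}^L$. Then $\mathbb E_0[y\mid s']\ne0$ for every $s'$. By (6),
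$$\mathbb E_\theta[\varphi_x\mid s']=\frac{\mathbb E_0[y\mid s']\;P_0(A_\ell=\bot\mid s')}{\mathbb E_0[1+y\theta_\xi\mid s']}\cdot\frac{\theta_x-\bar\theta}{2n}.$$
The first factor is non-zero and does not depend on $x$, and its sign does not depend on $\theta$. So $\theta-\bar\theta\mathbf 1$ is determined up to a positive multiple.

*The score in Case 2.* In both subcases, $\mathbf w_\theta(c)=\mathbf w_{g}(c)$ implies that the environments $\theta$ and $g$ have the same best options. By compactness of $\Theta$, there is a $\Delta>0$ such that, for all $c$, $\theta$ and $g$,
$$\|\mathbf w_\theta(c)-\mathbf w_g(c)\|<\Delta\ \text{ and }\ x\in\arg\max g\quad\Longrightarrow\quad\theta_x\ge\max\theta-\varepsilon.\tag{7}$$

Choose a finite $\Gamma\subset\Theta$ such that every $\theta$ has some $g\in\Gamma$ with $\|\mathbf w_\theta(c)-\mathbf w_g(c)\|<\Delta/2$ for all $c$. For $s$ with context $c$ and option $x$, use the score
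$$J_\theta(s,g)=2\langle\mathbf w_g(c),\mathbf w_\theta(c)\rangle-\|\mathbf w_g(c)\|^2-\Delta^2\,1_{\{x\notin\arg\max g\}}.$$
This is affine in the route weights, as required. It equals $\|\mathbf w_\theta(c)\|^2$ minus the loss
$$\|\mathbf w_\theta(c)-\mathbf w_g(c)\|^2+\Delta^2\,1_{\{x\notin\arg\max g\}}.$$

Some pair $(x,g)$ has loss below $\Delta^2/4$. For small $\eta$, every greedy pair therefore has loss below $\Delta^2$. Such a pair satisfies the hypothesis of (7), so its option has regret at most $\varepsilon$. ∎
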